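# Least Squares Versus Class Averaging Beyond Orthogonal Means: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class averaging and least squares (LS) are two of the simplest ways to train a linear multiclass classifier. Thrampoulidis, Oymak and Soltanolkotabi computed their exact high-dimensional errors on Gaussian mixtures. They showed that averaging always wins when the classes are balanced and the means are orthogonal with equal energy. We determine how much of this survives without orthogonality. The answer has a phase transition in the ratio $\gamma\ne1$ of dimension to sample size. If $3/4<\gamma<4/3$, the error of averaging is at most a constant times that of LS, for every number of classes and every arrangement of the means. The constant tends to one for many pairwise distinguishable classes. If $\gamma<3/4$ or $\gamma>4/3$, we construct mixtures on which the error of LS tends to zero while that of averaging tends to one. Both facts come from one law: LS can save a factor of four in effective sample size, and no choice of ridge penalty or intercepts saves more. For monotone learning curves, this is the only constraint between the two classifiers.

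## 1 Introduction

Precise asymptotics make it possible to compare classifiers whose sample complexities differ only by constants. For multiclass problems this program began with Thrampoulidis, Oymak and Soltanolkotabi [1]. One of their main comparisons concerns balanced Gaussian mixtures with orthogonal, equal-energy means. There, averaging strictly outperforms LS for every number of classes $k$ and every $\gamma=d/n<1$ [1, Prop. 3.3]. Under a Gaussian prior on the means it is even Bayes optimal [1, Prop. 3.4].

Orthogonality makes all classes interchangeable, which is a strong requirement when there are many of them. The formulas of [1] allow arbitrary means, but they express the error through $(k-1)$-dimensional Gaussian integrals that are hard to compare. This leaves several questions. *Does averaging remain the better classifier when the means are correlated? If not, how many samples can LS save? Can the winner change more than once as the training set grows?*

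**Contributions.** We answer these questions for balanced, equal-energy mixtures with otherwise arbitrary means.

- We prove a lower bound on the error of LS that is uniform over the number of classes, the means and the intercepts, and that allows a ridge penalty. For ordinary LS on $n$ samples, it says that averaging on $(4+\epsilon)(n-d)$ samples does as well, up to a bounded prefactor (Theorem 3.1).
- We construct mixtures on which LS succeeds and averaging on $(4-\epsilon)(n-d)$ samples fails completely. At equal sample sizes this gives the threshold $3/4$, and $4/3$ for the minimum-norm interpolator (Theorem 4.1, Corollary 4.2).
- We characterize the pairs of monotone learning curves that the two classifiers can have with many pairwise distinguishable classes (Theorem 4.3). The winner can alternate any number of times.

**Related Work.** Exact error formulas now cover general convex losses and penalties [4, 5]. The comparisons with averaging that we know of require symmetry. Infinite regularization is optimal for two balanced isotropic clusters [2]. The closest result after [1] is due to Ghane, Akhtiamov and Hassibi [3], who show that an infinite ridge penalty is the best regularizer for multiclass LS when the means are equiangular. Abramovich and Pensky [7] give upper and lower bounds for many classes in terms of the minimum separation. We compare two classifiers on each individual mixture, with the sharp constant.

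Our examples use *hubness*, the tendency of central points to be near neighbors of many others [8]. Centering and regression are known remedies for it [9, 10]. What is new here is the exact size of the possible gain, and the proof that no other geometry gives LS a larger one. As in [1], Slepian's inequality is our tool for correlated scores.

**Notation.** Let $[k]=\{1,\dots,k\}$, let $e_c$ be the standard basis vectors, and put $H=I_k-\mathbf 1\mathbf 1^T/k$ and $y^+=\max(y,0)$. The variables $G_0,G_1,\dots$ are independent standard normals, with density $\phi$ and tail function $Q$. Matrix norms without a subscript are operator norms.

## 2 Problem formulation

### 2.1 Data model

A sample $(x,Y)$ has $Y$ uniform on $[k]$, $k\ge2$, and
$$x=\mu_Y+z,\qquad z\sim\mathcal N(0,I_d),\qquad \|\mu_1\|=\dots=\|\mu_k\|.$$
We call this model a *mixture*. Other noise levels reduce to it by rescaling. Write $M=[\mu_1,\dots,\mu_k]$ and
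$$\Sigma=M^TM,\qquad K=H\Sigma H/k .$$
The $n$ training samples form a feature matrix $\mathbf X\in\mathbb R^{d\times n}$ and a one-hot label matrix $\mathbf Y\in\mathbb R^{k\times n}$.

### 2.2 Classification algorithms

Each classifier predicts the index of the largest entry of $\widehat Wx+\widehat b$.

**Class averaging (Avg).** As in [1], $\widehat W=\mathbf Y\mathbf X^T/n$ and $\widehat b=\mathbf Y\mathbf 1/n$.

**Least squares (LS).** For $\lambda\ge0$, the pair $(\widehat W,\widehat b)$ minimizes
$$\frac1{2n}\|W\mathbf X+b\mathbf 1^T-\mathbf Y\|_F^2+\frac\lambda2\|W\|_F^2 .$$
Among several minimizers we take the one with least $\|W\|_F$. The case $\lambda=0$, $d<n$ is the LS classifier of [1]. In the lower bound, we also allow any fixed vector $\beta\in\mathbb R^k$ to be added to $\widehat b$. It may be chosen with knowledge of the means.

### 2.3 High-dimensional regime

As in [1], $k$ and $\Sigma$ stay fixed while $n,d\to\infty$. The ratio $d/n$ tends to $\gamma$ for LS and to $\gamma'$ for Avg, so the two may use different sample sizes. We exclude $(\gamma,\lambda)=(1,0)$. Any limit over mixtures is taken after this one.

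Let $m_p=\int(t+\lambda)^{-p}\,d\nu_\gamma(t)$, where $\nu_\gamma$ is the Marchenko–Pastur law. If $\lambda>0$ or $\gamma<1$, define
$$\bar\gamma=\frac{\gamma m_2}{m_1^2},\qquad \theta=\frac{m_1}{1+\gamma m_1}.$$
For $\lambda=0$ and $\gamma<1$, this gives $\bar\gamma=\gamma/(1-\gamma)$ and $\theta=1$. For $\lambda=0$ and $\gamma>1$, set $\bar\gamma=\gamma^2/(\gamma-1)$ and $\theta=1/\gamma$. In every case
$$\bar\gamma\ge\gamma,\qquad 0<\theta\le1/\gamma, \tag{2.1}$$
and $\bar\gamma\to\gamma$ as $\lambda\to\infty$. We call $d/\bar\gamma$ the *effective sample size*. For ordinary LS it is $n-d$.

### 2.4 Class-wise and total test error

**Proposition 2.1.** *The test error on class $c$ converges in probability to $\mathbb P\{s_c<\max_{j\ne c}s_j\}$. For Avg, the scores are*
$$s_j=G_j+\frac{\langle\mu_j-\mu_c,z\rangle-\frac12\|\mu_j-\mu_c\|^2}{\sqrt{k\gamma'}}, \tag{2.2}$$
*with $z$ standard Gaussian and independent of the $G_j$. For LS, with $A=(I+\theta K)^{-1}$, they are*
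$$s=\sqrt{k/\bar\gamma}\,\big(KAe_c+\beta/\theta\big)+\xi,\qquad \xi\sim\mathcal N(0,\Gamma),\quad \Gamma=A^2(I+K/\gamma). \tag{2.3}$$

For Avg and ordinary LS, this restates [1, Prop. 3.1, Thm. 3.2]. Ridge asymptotics are also known [4]. Appendix B gives a short derivation of all cases.

We write $P_{\rm Avg}(\gamma')$ and $P_{\rm LS}(\gamma,\lambda,\beta)$ for the limiting errors averaged over $c$, and omit $\beta$ when it is zero. By (2.2), Avg ranks class $j$ above the true class $c$ with probability $Q(u_{cj})$, where
$$u_{cj}=\frac{\|\mu_c-\mu_j\|^2}{2\sqrt{\|\mu_c-\mu_j\|^2+2k\gamma'}},\qquad u=\min_{c\ne j}u_{cj}.$$
A sequence of mixtures is *separated* if $k\to\infty$ and $u\to\infty$. The second condition is equivalent to $\min_{c\ne j}\|\mu_c-\mu_j\|^2/\sqrt k\to\infty$, so it does not depend on $\gamma'$. It says that each pair of classes can be told apart. The total error may still tend to one.

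## 3 Results for arbitrary means: a lower bound for least squares

**Theorem 3.1.** *Fix $\gamma,\gamma'>0$ and $\kappa\in(0,1/2)$. There is a constant $C=C(\gamma,\gamma',\kappa)$ with the following property. For every mixture, every $\beta$, and every $\lambda$ such that $\gamma'\le\kappa^2\bar\gamma$,*
$$P_{\rm Avg}(\gamma')\le\Big(1+Ce^{-\min(u^2,\,k)/C}\Big)\,P_{\rm LS}(\gamma,\lambda,\beta). \tag{3.1}$$

The bound is multiplicative, so it remains informative for very small errors. Three cases deserve mention.

**Ordinary least squares.** The condition $\gamma'<\bar\gamma/4$ means that Avg receives more than $4(n-d)$ samples when LS receives $n$.

**Optimal tuning.** If $\gamma'<\gamma/4$, then by (2.1) one constant works for all $\lambda$. Thus (3.1) holds even when the penalty and intercepts are optimized for the given mixture.

**Unequal energies.** The nearest-centroid rule has the scores (2.2) whatever the norms of the means. The proof uses only (2.2) and (2.3). So (3.1) holds for arbitrary norms if Avg is replaced by that rule.

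## 4 Results for clustered means: matching examples

### 4.1 The phase transition

The next theorem builds mixtures from $m$ groups of classes. LS learns group $i$ when $\bar\gamma<a_i$, and Avg learns it when $\gamma'<a_i'$.

**Theorem 4.1.** *Let $a_i>0$ and $a_i'>a_i/4$ for $i\in[m]$. There is a separated sequence of mixtures along which*
$$P_{\rm LS}(\gamma,\lambda)\to\frac{\#\{i:a_i<\bar\gamma\}}m,\qquad P_{\rm Avg}(\gamma')\to\frac{\#\{i:a_i'<\gamma'\}}m,$$
*for all $\gamma,\lambda,\gamma'$ with $\bar\gamma\notin\{a_i\}$ and $\gamma'\notin\{a_i'\}$.*

Combining the case $m=1$ with Theorem 3.1 gives our main conclusion.

**Corollary 4.2.** *Fix $\gamma,\lambda,\gamma'$.*

1. *If $\gamma'<\bar\gamma/4$, then $P_{\rm Avg}(\gamma')/P_{\rm LS}(\gamma,\lambda)$ is bounded over all mixtures. Its limit superior along any separated sequence is at most $1$.*
2. *If $\gamma'>\bar\gamma/4$, there is a separated sequence with $P_{\rm LS}(\gamma,\lambda)\to0$ and $P_{\rm Avg}(\gamma')\to1$.*

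*For $\lambda=0$ and $\gamma'=\gamma$, the first case is $\gamma\in(3/4,1)\cup(1,4/3)$ and the second is $\gamma\notin[3/4,4/3]$.*

For every $\gamma'=\gamma$, a large enough $\lambda$ falls in the second case. So once orthogonality is dropped, averaging can be maximally far from optimal at every sampling ratio.

### 4.2 Learning curves

**Theorem 4.3.** *Let $f,g:(0,\infty)\to[0,1]$ be continuous and nondecreasing. The following are equivalent.*

1. *Some separated sequence has $P_{\rm LS}(\gamma,\lambda)\to f(\bar\gamma)$ and $P_{\rm Avg}(\gamma')\to g(\gamma')$ for all $\gamma,\lambda,\gamma'$.*
2. *$g(t/4)\le f(t)$ for all $t>0$.*

The relation is one-sided: averaging can beat ordinary LS by an arbitrarily large factor in sample size.

For the multinomial logit model with orthogonal, equal-energy means, [1, Prop. 4.3] finds a single ratio at which the winner changes. Correlated Gaussian mixtures behave differently.

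**Corollary 4.4.** *Let $\lambda=0$ and $0<\gamma_1<\dots<\gamma_m<3/4$. Name a winner, LS or Avg, at each $\gamma_i$. There is one mixture on which, at each $\gamma=\gamma'=\gamma_i$, the named classifier has the smaller error by at least $1/(2m)$.*

### 4.3 The prefactor is necessary

**Proposition 4.5.** *For all $\gamma,\lambda,\gamma'$, some mixture has $P_{\rm LS}(\gamma,\lambda)<P_{\rm Avg}(\gamma')$.*

Hence the literal inequality of [1, Prop. 3.3] does not extend to all correlated means at any ratio, and the prefactor in (3.1) cannot be replaced by $1$.

## 5 Proof outline: key ideas and challenges

This section is informal. Complete proofs are in the appendices.

**Step I: Hubs halve the margin of averaging.** Put many ordinary classes at distance $\delta$ from a center, in orthogonal directions. Put a vanishing fraction of the classes, the hubs, near the center. For an ordinary test point, the margin of Avg is $\delta^2$ against another ordinary class and about $\delta^2/2$ against a hub. The largest noise term depends only on the logarithm of the number of competitors, so the hubs decide the outcome. LS removes the center and has margin $\delta^2$ against both. Doubling a margin is worth four times the samples.

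**Step II: Only sums of margins can be controlled.** For any two classes, the two LS margins sum to at most the two Avg margins, in matching units. LS may divide this sum unevenly. It can therefore be much better than Avg on individual classes, and a class-by-class comparison is impossible.

**Step III: A packing bound.** Points within distance $\delta$ of a center have mean squared distance at most $2\delta^2$ from each other. This is the identity behind Jung's theorem, and it shows that the arrangement in Step I is extremal. With Slepian's inequality, it bounds the number of classes near any given class on which LS can be accurate.

**Step IV: Charging errors.** We split off from the Avg error on class $c$ an event whose probability equals the LS error on $c$. Each remaining confusion between two classes is charged to the one with the larger LS error. By Step III, each class is charged at most a bounded multiple of its own LS error.

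## 6 Future Directions

We have not settled the boundary case $\gamma'=\bar\gamma/4$. Our examples need many classes, and it would be useful to know how the best saving approaches four as $k$ grows. The lower bound relies on LS leaving the estimation noise of nearby classes almost uncorrelated. Jointly trained classifiers, such as cross-entropy minimizers, need not do so, and their worst-case relation to averaging is open. So is the corresponding comparison for weighted LS with unequal priors.

## Appendix A. Preliminaries

**Slepian's inequality** [11]. Let $Z_1,\dots,Z_N$ be jointly Gaussian and standard, with all pairwise correlations at most $\varrho\in[0,1]$. Then for every $t$,
$$\mathbb P\{\max_lZ_l>t\}\ge\mathbb P\big\{\sqrt\varrho\,G_0+\sqrt{1-\varrho}\,\max_{l\in[N]}G_l>t\big\}. \tag{A.1}$$

**Gaussian tails.** For $x\ge0$, the function $e^{x^2/2}Q(x)$ is decreasing, and
$$\phi(x)/(1+x)\le Q(x)\le e^{-x^2/2}. \tag{A.2}$$
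Also, $\max_{l\in[N]}G_l/\sqrt{2\log N}\to1$ in probability.

**Wishart matrices** [12]. Let $nS$ be a standard $d\times d$ Wishart matrix with $n-k$ degrees of freedom. The spectral law of $S$ converges to $\nu_\gamma$. If $\gamma<1$, its least eigenvalue converges to $(1-\sqrt\gamma)^2$, and the first two inverse moments of $\nu_\gamma$ are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$.

## Appendix B. The limiting scores: Proof of Proposition 2.1

The argument is the standard one for discriminant analysis; compare [6]. Condition on labels for which every class occurs. Let $\hat\pi$ be the vector of class frequencies, $\widehat M$ the matrix of sample means, and $S$ the within-class scatter matrix divided by $n$. Then $S$ is as in Appendix A and is independent of $\widehat M$. In probability,
$$\hat\pi\to\mathbf 1/k,\qquad \widehat M^TM\to\Sigma,\qquad \widehat M^T\widehat M\to\Sigma+k\gamma I. \tag{B.1}$$
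Given the training data and the test class, the scores are Gaussian. In the limits below all score differences have positive variance, so it suffices to find the limiting mean and covariance.

**Averaging.** Here $\widehat W=\operatorname{diag}(\hat\pi)\widehat M^T$, and (B.1) holds with $\gamma'$. The scores, multiplied by $k$, converge in law to
$$1+\langle\mu_j,\mu_c+z\rangle+\sqrt{k\gamma'}\,G_j .$$
The norms are equal, so removing a common term and rescaling gives (2.2). The nearest-centroid scores $\langle\hat\mu_j,x\rangle-\|\hat\mu_j\|^2/2$ give (2.2) in the same way, for arbitrary norms.

**Least squares.** The scores are $\widehat W(x-\widehat M\hat\pi)+\hat\pi+\beta$. Suppose first that $\lambda>0$ or $\gamma<1$. Put $B=(S+\lambda I)^{-1}$ and $\widehat P=\operatorname{diag}(\hat\pi)-\hat\pi\hat\pi^T$, so that $\widehat P\to H/k$. The normal equations give
$$\widehat W=\widehat P\widehat M^T(B^{-1}+\widehat M\widehat P\widehat M^T)^{-1}=(I+\widehat P\widehat M^TB\widehat M)^{-1}\widehat P\widehat M^TB .$$
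The matrix $B$ is orthogonally invariant, bounded in probability and independent of $\widehat M$. Hence $v^TB^pv'-m_p\,v^Tv'\to0$ for $p=1,2$ and any columns $v,v'$ of $M$ or $\widehat M$.

On $\mathbf 1^\perp$, the matrix $I+\widehat P\widehat M^TB\widehat M$ therefore converges to $I+m_1(K+\gamma I)=(1+\gamma m_1)A^{-1}$. With (B.1), this yields
$$\widehat W(\mu_c-\widehat M\hat\pi)\to\theta KAe_c,\qquad \widehat W\widehat W^T\to\frac{\theta^2\bar\gamma}k\,A(H+K/\gamma)A. \tag{B.2}$$

Now let $\lambda=0$ and $\gamma>1$, and let $B$ be the projector onto $\ker S$. A matrix $W$ interpolates the labels with some intercept exactly when $W=WB$ and $W\widehat MH=H$. The least-norm solution is
$$\widehat W=(H\widehat M^TB\widehat MH)^\dagger H\widehat M^TB .$$
The same limits for quadratic forms hold with $m_1=m_2=1-1/\gamma$. They give (B.2) with $\theta=1/\gamma$ and $\bar\gamma=\gamma^2/(\gamma-1)$.

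Finally, $A\mathbf 1=\mathbf 1$. Replacing $H$ by $I$ in (B.2) thus adds the same Gaussian variable to all scores. Multiplying by $\sqrt{k/\bar\gamma}/\theta$ gives (2.3). ∎

## Appendix C. The lower bound: Proof of Theorem 3.1

Throughout this appendix, $C$ denotes constants depending only on $\gamma,\gamma',\kappa$. Put
$$\rho_{cj}=\frac{\|\mu_c-\mu_j\|^2}{2k},\qquad r_{cj}=\rho_{cj}\sqrt{k/\gamma'},\qquad\text{so that}\qquad u_{cj}^2=\frac{k\rho_{cj}^2}{2(\rho_{cj}+\gamma')}\le r_{cj}^2 .$$
For the LS scores (2.3), let $\Delta_{cj}$ be the mean of $s_c-s_j$ when the true class is $c$. Let $V_{cj}=\operatorname{Var}(\xi_c-\xi_j)$. Write the LS error on class $c$ as $p_c=Q(y_c)$. Considering the single competitor $j\ne c$ gives
$$y_c\le\Delta_{cj}/\sqrt{V_{cj}}. \tag{C.1}$$

### C.1 Pairs of classes

**Lemma C.1.** *For $c\ne j$:*

1. *$\Delta_{cj}+\Delta_{jc}\le2\kappa r_{cj}$.*
2. *$|V_{cj}/2-1|\le2\rho_{cj}/\gamma$.*
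3. *$\min(y_c,y_j)\le\tilde u_{cj}:=\rho_{cj}\sqrt{k/(2(\rho_{cj}+4\gamma'))}$.*

**Proof.** Let $T\ge0$ have the spectral law of $K$ with respect to the unit vector $(e_c-e_j)/\sqrt2$. Then $\mathbb ET=\rho:=\rho_{cj}$. Put $w=(1+\theta T)^{-1}$. The intercepts cancel in the sum of the two margins, so
$$\Delta_{cj}+\Delta_{jc}=2\sqrt{k/\bar\gamma}\;\mathbb E[Tw],\qquad V_{cj}=\frac2\gamma\,\mathbb E[(T+\gamma)w^2].$$
Claims 1 and 2 follow from $\gamma'\le\kappa^2\bar\gamma$ and $1-2T/\gamma\le w^2\le1$.

Let $\mathbb E'$ be expectation after reweighting by $(T+\gamma)/(\rho+\gamma)$. The function $T/(T+\gamma)$ increases in $T$, while $w$ decreases. Chebyshev's association inequality and Cauchy–Schwarz give
$$\mathbb E[Tw]=(\rho+\gamma)\,\mathbb E'\Big[\frac T{T+\gamma}\,w\Big]\le\rho\,\mathbb E'w\le\rho\sqrt{\frac{\mathbb E[(T+\gamma)w^2]}{\rho+\gamma}} .$$
By (C.1),
$$\min(y_c,y_j)\le\frac{\Delta_{cj}+\Delta_{jc}}{2\sqrt{V_{cj}}}\le\rho\sqrt{\frac{k\gamma}{2\bar\gamma(\rho+\gamma)}} .$$
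Claim 3 follows because $\bar\gamma(\rho+\gamma)/\gamma\ge\rho+\bar\gamma\ge\rho+4\gamma'$. ∎

### C.2 A packing bound

Set $\tau=\kappa+1/2$, so that $2\kappa<\tau<1$. Choose $0<\epsilon<\min(\kappa,1/10)$ such that $2\kappa+3\epsilon\le1$ and
$$\frac{2\kappa+\epsilon-\sqrt{1-5\epsilon}\,(\tau-t-\epsilon)}{\sqrt{1+3\epsilon}}\le t-2\epsilon\qquad\text{for all }t\in[0,1/2]. \tag{C.2}$$
This is possible because at $\epsilon=0$ the left side is $t-(\tau-2\kappa)$. Next choose $\eta>0$ with
$$8\eta/\gamma\le\epsilon,\qquad \delta:=2\eta/\gamma'\le(1-\tau)/4 .$$
Call a pair $(c,j)$ *near* if $\rho_{cj}\le\eta$, and *far* otherwise. Call a class $c$ *regular* if $y_c\ge-\epsilon u$.

**Lemma C.2.** *Fix a class $o$ and numbers $r\ge\max(1,u)$ and $y\in[0,r/2]$. Let $\mathcal S$ be the set of regular classes $c$ with $\rho_{oc}\le\eta$, $r_{oc}\le r$ and $y_c^+\ge y$. Then*
$$|\mathcal S|\le C\exp\big((\tau r-y)^2/2\big).$$

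**Proof.** Assume $\mathcal S$ is nonempty. Every $c\in\mathcal S$ has $y_c\ge y-\epsilon r$. Distinct $c,l\in\mathcal S$ have $\rho_{cl}\le4\eta$, so Lemma C.1 gives $|V_{cl}/2-1|\le\epsilon$. By (C.1), $\Delta_{cl}\ge-2\epsilon r$. This bound also holds for $\Delta_{cc}=0$.

*A class with many small margins.* We have
$$\frac1{|\mathcal S|^2}\sum_{c,l\in\mathcal S}\|\mu_c-\mu_l\|^2\le\frac2{|\mathcal S|}\sum_{c\in\mathcal S}\|\mu_c-\mu_o\|^2 .$$
So the average of $r_{cl}$ over $\mathcal S\times\mathcal S$ is at most $2r$. By Lemma C.1, the average of $\Delta_{cl}$ is at most $2\kappa r$. Fix $c\in\mathcal S$ whose average over $l$ is at most $2\kappa r$.

Apply Markov's inequality to the nonnegative numbers $\Delta_{cl}+2\epsilon r$. The fraction of $l\in\mathcal S$ with $\Delta_{cl}>(2\kappa+\epsilon)r$ is at most $(2\kappa+2\epsilon)/(2\kappa+3\epsilon)\le1-\epsilon$. Hence there are $N\ge\epsilon|\mathcal S|-1$ classes $l\in\mathcal S\setminus\{c\}$ with $\Delta_{cl}\le(2\kappa+\epsilon)r$. It suffices to bound $N$, and we may assume $N\ge1$.

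*Its error is large.* For distinct $l,l'$ among these classes,
$$\operatorname{Cov}(\xi_l-\xi_c,\ \xi_{l'}-\xi_c)=\tfrac12(V_{cl}+V_{cl'}-V_{ll'})\le1+3\epsilon .$$
Thus the standardized differences have correlations at most $\varrho=(1+3\epsilon)/(2-2\epsilon)$. LS errs if one of them exceeds $(2\kappa+\epsilon)r/\sqrt{2-2\epsilon}$. By (A.1),
$$p_c\ge\mathbb P\Big\{\sqrt{1+3\epsilon}\,G_0+\sqrt{1-5\epsilon}\,\max_{l\in[N]}G_l>(2\kappa+\epsilon)r\Big\}.$$
Put $x=\tau r-y-\epsilon r\in(0,r]$. The maximum is below $x$ with probability at most $e^{-NQ(x)}$. Using (C.2) with $t=y/r$, we get
$$Q(y-\epsilon r)\ge p_c\ge Q(y-2\epsilon r)-e^{-NQ(x)} .$$
The interval $[y-2\epsilon r,\,y-\epsilon r]$ lies in $[-r,r]$ and has length at least $\epsilon$. Hence $e^{-NQ(x)}\ge\epsilon\phi(r)$, and (A.2) gives
$$N\le Cr^2/Q(x)\le Cr^3e^{x^2/2}.$$
Finally, $(\tau r-y)^2\ge x^2+\epsilon^2r^2$, which absorbs the factor $r^3$. ∎

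### C.3 Charging the errors of averaging

Let $p_c'$ be the Avg error on class $c$. By (2.2), an error requires $X_{cj}+Z_c\ge r_{cj}$ for some $j\ne c$. Here $Z_c=-G_c$, and $X_{cj}\sim\mathcal N(0,1+2\rho_{cj}/\gamma')$ is independent of $Z_c$.

If $c$ is not regular, then $p_c\ge1-Q(\epsilon u)$, so
$$p_c'\le1\le(1+2Q(\epsilon u))\,p_c. \tag{C.3}$$
If $c$ is regular, split off the event $\{Z_c>y_c\}$, which has probability $p_c$. A union bound gives
$$p_c'\le p_c+\sum_{j:\,(c,j)\text{ far}}Q(u_{cj})+\sum_{j\ne c:\,(c,j)\text{ near}}q_{cj}, \tag{C.4}$$
where $q_{cj}=\mathbb P\{X_{cj}+Z_c\ge r_{cj},\ Z_c\le y_c\}$.

**Far pairs.** For $\rho=\rho_{cj}>\eta$,
$$u_{cj}^2-\tilde u_{cj}^2=\frac{3k\gamma'\rho^2}{2(\rho+\gamma')(\rho+4\gamma')}\ge k/C .$$
Since $e^{x^2/2}Q(x)$ decreases, Lemma C.1 gives $Q(u_{cj})\le e^{-k/C}Q(\tilde u_{cj})\le e^{-k/C}(p_c+p_j)$. Summing,
$$\sum_{(c,j)\text{ far}}Q(u_{cj})\le2ke^{-k/C}\sum_cp_c. \tag{C.5}$$

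**Near pairs.** Let $c$ be regular and $(c,j)$ near. Put $t=\min(y_c^+,r_{cj}/2)$. On the event defining $q_{cj}$,
$$(r_{cj}-t)X_{cj}+tZ_c=(r_{cj}-t)(X_{cj}+Z_c)-(r_{cj}-2t)Z_c\ge(r_{cj}-t)^2+t^2 ,$$
because either $r_{cj}=2t$ or $Z_c\le t$. The left side is a centered Gaussian with variance at most $(1+\delta)((r_{cj}-t)^2+t^2)$. Therefore
$$q_{cj}\le\exp\big(-\tfrac12t^2-\tfrac12(r_{cj}-t)^2+\tfrac12\delta r_{cj}^2\big). \tag{C.6}$$

Write $\{c,j\}=\{o,o'\}$ with $y_o\le y_{o'}$, breaking ties by index, and charge the pair to $o$. Since $V_{cj}\ge1$, (C.1) and Lemma C.1 give $y_o\le\kappa r_{cj}\le r_{cj}/2$. Also $y_o\le y_c$, so $y_o\le t$. By (A.2),
$$e^{-t^2/2}\le C(1+t)Q(t)\le C(1+r_{cj})\,p_o. \tag{C.7}$$
The other class $o'$ has $y_{o'}\ge y_c$. It is therefore regular, with $y_{o'}^+\ge t$.

Group the pairs charged to $o$ by the integers $r=\lfloor r_{cj}\rfloor+1$ and $y=\lfloor t\rfloor$. These satisfy $r\ge\max(1,u)$ and $0\le y\le r/2$. Each $o'$ accounts for at most two ordered pairs. By Lemma C.2, a group has at most $Ce^{(\tau r-y)^2/2}$ pairs. Within a group,
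$$(r_{cj}-t)^2\ge(r-y)^2-4r,$$
and
$$(r-y)^2-(\tau r-y)^2=(1-\tau)r\big((1+\tau)r-2y\big)\ge(1-\tau)r^2/2 .$$
By (C.6), (C.7) and $\delta\le(1-\tau)/4$, the sum of $q_{cj}$ over a group is at most
$$C\,p_o\,r\exp\big(2r-(1-\tau)r^2/8\big).$$
Sum over $y\le r/2$, over $r\ge\max(1,u)$, and over $o$. The near pairs in (C.4) contribute at most $Ce^{-u^2/C}\sum_op_o$ in total.

Together with (C.3) and (C.5), this gives
$$\sum_cp_c'\le\big(1+2Q(\epsilon u)+2ke^{-k/C}+Ce^{-u^2/C}\big)\sum_cp_c .$$
Dividing by $k$ and enlarging $C$ proves (3.1). ∎

## Appendix D. The examples: Proofs for Section 4

### D.1 Clustered means

Partition the classes into $J$ clusters, with $J$ divisible by four, and let $t(c)$ be the cluster of class $c$. In a fixed plane, put $\omega_t=(\cos(2\pi t/J),\sin(2\pi t/J))$. Given vectors $v_c$ orthogonal to that plane, define
$$\mu_c=\sqrt{k^4-\|v_c\|^2}\;\omega_{t(c)}+v_c,\qquad D_{cj}=\langle v_c,v_j\rangle/k. \tag{D.1}$$
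All means have norm $k^2$. We consider sequences with $k\to\infty$ that satisfy two conditions:

- Clusters $t$ and $t+J/4$ (indices modulo $J$) have the same list of norms $\|v_c\|$.
- $\|D\|=O(\log^2k/\sqrt k)$. In particular, $\|v_c\|^2=O(\sqrt k\log^2k)$.

**Lemma D.1.** *Given the true class $c$, the following hold.*

1. *The LS scores with $\beta=0$ are $s_j=\langle v_j,v_c\rangle/\sqrt{k\bar\gamma}+\xi_j+o(1)$. Every entry of $\Gamma-I$ is $o(1)$.*
2. *For $j$ in the cluster of $c$, the Avg scores are $s_j=G_j-\|v_j-v_c\|^2/(2\sqrt{k\gamma'})+o_P(1)$. With probability $1-o(1)$, all classes in other clusters score below $c$.*

*The errors are uniform over the classes, and over $(\theta,\gamma,\bar\gamma,\gamma')$ in compact subsets of $(0,\infty)^4$.*

**Proof.** Let the rows of $U\in\mathbb R^{k\times2}$ be the planar parts of the means. Their multiset is invariant under a quarter turn. Hence $U^T\mathbf 1=0$ and $U^TU=\zeta I_2$, where $\zeta\ge k^5/4$ for large $k$. The projector $\Pi=UU^T/\zeta$ has entries at most $4/k$ in absolute value, and
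$$K=(\zeta/k)\Pi+HDH .$$

Let $A_0=(I+\theta\zeta\Pi/k)^{-1}$. It equals $I-\psi\Pi$ for some $\psi\in[0,1]$. Both $A$ and $A_0$ have norm at most one, so the resolvent identity gives
$$\|A-A_0\|\le\theta\|D\|,\qquad \|A-A_0+\theta A_0HDHA_0\|\le\theta^2\|D\|^2 .$$
Moreover, $A_0H=HA_0=I-E$, where $E=\mathbf 1\mathbf 1^T/k+\psi\Pi$ has columns of norm at most $5/\sqrt k$. So, entry by entry,
$$KA=(I-A)/\theta=D+O(\log^4k/k).$$
The entries of $A-I$ and $A^2-I$ are $o(1)$, and $\Gamma=A^2+(A-A^2)/(\theta\gamma)$. Substituting in (2.3) proves claim 1.

Within a cluster, $\|\mu_c-\mu_j\|^2=\|v_c-v_j\|^2+o(1)$. The Gaussian variables $\langle\mu_j-\mu_c,z\rangle/\sqrt k$ have variance $O(\log^2k/\sqrt k)$, so their largest absolute value is $o_P(1)$.

For distinct clusters, $\|\omega_t-\omega_{t'}\|\ge4/J\ge4/k$. Hence $\|\mu_c-\mu_j\|\ge k$, and $u_{cj}\ge k/4$ for large $k$. A union bound proves claim 2. ∎

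### D.2 Proof of Theorem 4.1 and its corollaries

Since $a_i'>a_i/4$, we can choose $h_i,\alpha_i\in(0,1)$ with
$$a_i'=\frac{a_i(1+h_i)^2}{4\alpha_i}.$$
Let $\ell\to\infty$. A cluster of type $i$ has $L_i=\lceil\ell^{\alpha_i}\rceil$ ordinary classes and $\lceil L_i/\log\ell\rceil$ hubs. Take $4\lceil\ell^{1-\alpha_i}\rceil$ clusters of type $i$, placed so that a quarter turn preserves types. Then $k\sim4m\ell$. Each type holds a fraction $1/m+o(1)$ of the classes, and the hubs hold a fraction $o(1)$.

In (D.1), take the $v_c$ mutually orthogonal. In a cluster of type $i$, set
$$\|v_c\|^2=\begin{cases}\sqrt{2a_ik\log k}&\text{for an ordinary class},\\ h_i\sqrt{2a_ik\log k}&\text{for a hub}.\end{cases}$$
Both conditions of Section D.1 hold. All squared distances are at least a constant times $\sqrt{k\log k}$, so the sequence is separated. Fix an ordinary class $c$ of type $i$.

**Least squares.** By Lemma D.1, $s_c=(\sqrt{a_i/\bar\gamma}+o_P(1))\sqrt{2\log k}$, and every other score is $\xi_j+o(1)$. Their maximum is $(1+o_P(1))\sqrt{2\log k}$. The upper bound here is a union bound, and the lower bound is (A.1) with $\varrho=o(1)$. So the error on $c$ tends to $0$ if $\bar\gamma<a_i$, and to $1$ if $\bar\gamma>a_i$.

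**Averaging.** Now $s_c=G_c$. The number of hubs in the cluster is $k^{\alpha_i+o(1)}$. Their largest score, divided by $\sqrt{2\log k}$, tends in probability to
$$\sqrt{\alpha_i}-\frac{1+h_i}2\sqrt{\frac{a_i}{\gamma'}}=\sqrt{\alpha_i}\Big(1-\sqrt{a_i'/\gamma'}\Big).$$
For the other ordinary classes in the cluster, the limit is $\sqrt{\alpha_i}-\sqrt{a_i/\gamma'}$, which is smaller. Other clusters are negligible by Lemma D.1. So the error on $c$ tends to $0$ if $\gamma'<a_i'$, and to $1$ if $\gamma'>a_i'$.

Averaging over classes proves the theorem. For each type, the convergence is uniform on compact parameter sets that avoid its thresholds. ∎

**Proof of Corollary 4.2.** The first case is Theorem 3.1. For the second, take $m=1$ and choose $\bar\gamma<a_1<4a_1'<4\gamma'$. The last sentence follows from the formulas for $\bar\gamma$ in Section 2.3. ∎

**Proof of Corollary 4.4.** Choose $a_i/(1+a_i)$ and $a_i'$ close to $\gamma_i$ and on opposite sides of it, with the named winner's threshold above. Since $\gamma_i<3/4$, sufficiently close choices satisfy $a_i'>a_i/4$. At $\gamma_i$, every other type contributes the same limiting error to both classifiers. Type $i$ contributes $1/m$ to the loser only. Take a mixture far enough along the sequence. ∎

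### D.3 Proof of Theorem 4.3

Assume statement 1. Given $t>0$, take $\lambda=0$ and $\gamma=t/(1+t)$, so that $\bar\gamma=t$. Theorem 3.1 gives $g(\gamma')\le f(t)$ for every $\gamma'<t/4$. Statement 2 follows by continuity.

Assume statement 2, and let $m\ge2$. Let $\operatorname{cl}$ clip $[0,\infty]$ to $[1/m,m]$, and use the convention $\inf\emptyset=\infty$. For $i\in[m]$, set
$$a_i=\operatorname{cl}\big(\inf\{t:f(t)\ge i/m\}\big),\qquad a_i'=\frac{1+1/m}4\,\operatorname{cl}\big(\inf\{t:g(t/4)\ge i/m\}\big).$$
Then $a_i'>a_i/4$. The step functions $f_m(t)=\#\{i:a_i<t\}/m$ and $g_m(t)=\#\{i:a_i'<t\}/m$ converge locally uniformly to $f$ and $g$.

Apply the construction of Section D.2. By its uniformity, we can take $\ell$ so large that, whenever $\theta,\gamma,\bar\gamma\in[1/m,m]$,
$$f_m\big((1-\tfrac1m)\bar\gamma\big)-\tfrac1m\le P_{\rm LS}(\gamma,\lambda)\le f_m\big((1+\tfrac1m)\bar\gamma\big)+\tfrac1m .$$
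We can also require the analogous bounds for $P_{\rm Avg}(\gamma')$ and $g_m$ on $[1/m,m]$, as well as $k\ge m$ and $\min_{c\ne j}\|\mu_c-\mu_j\|^2\ge m\sqrt k$. Letting $m\to\infty$ gives the required separated sequence. ∎

### D.4 Proof of Proposition 4.5

Choose $a>0$ and then an integer $N$ such that
$$Q\big(a/\sqrt{2\bar\gamma}\big)\le0.1,\qquad \mathbb P\Big\{\max_{j\in[N]}G_j-G_0\le\frac{a+1}{2\sqrt{\gamma'}}\Big\}\le0.1 .$$
Use $J\to\infty$ clusters, each with two ordinary classes and $N$ hubs. Take an orthonormal family consisting of one vector $w_t$ per cluster and one vector $w_c'$ per ordinary class. In (D.1), set
$$v_c=\begin{cases}k^{1/4}\big((\log k)\,w_{t(c)}+\sqrt a\,w_c'\big)&\text{for an ordinary class},\\ k^{1/4}(\log k-1)\,w_{t(c)}&\text{for a hub}.\end{cases}$$
The matrix $D$ is block diagonal with blocks of fixed size, so Lemma D.1 applies.

Under LS, an ordinary class has margin $a/\sqrt{\bar\gamma}+o(1)$ against its sibling. Against every other class its margin is at least $\log k/\sqrt{\bar\gamma}-o(1)$, while $\max_j|\xi_j|=O_P(\sqrt{\log k})$. Its accuracy is therefore at least $0.9-o(1)$. So the class-wise LS accuracies in a cluster sum to at least $1.8-o(1)$.

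Under Avg, an ordinary class has margin $(a+1)/(2\sqrt{\gamma'})+o(1)$ against each of the $N$ hubs. Its accuracy is at most $0.1+o(1)$. The hubs of a cluster share one mean, so their accuracies sum to at most $1$ under any classifier. The class-wise Avg accuracies in a cluster thus sum to at most $1.2+o(1)$.

Hence LS has strictly smaller total error for large $J$. ∎
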